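\documentclass[9pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\mg}{\mathsf{g}}
\newcommand{\mt}{\mathsf{t}}
\newcommand{\mb}{\mathsf{b}}

\begin{document}

\title{Almost sure stability with a margin is TOWER-complete for switched Markov jump linear systems with invertible modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how hard it is to verify almost sure stability of a Markov jump linear system whose transition matrix switches, in a manner not known in advance, within a finite set. The mode matrices are assumed invertible, the data rational, and the switching sequences are the walks of a finite graph. The worst-case Lyapunov exponent is then approximated to any accuracy by the expected growth over a finite window, whose length is bounded explicitly by a tower of exponentials. A tower is necessary even for scalar systems, and no other method avoids it: deciding stability with a given margin is complete for the complexity class TOWER. A tower of fixed height suffices when all transition matrices have the same zero pattern.
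\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ switched} Markov jump linear system is a linear system whose state matrix is selected by a Markov chain, while the transition matrix of the chain is selected by an unknown deterministic sequence. Lutz and Stilwell~\cite{ls} characterized uniform mean square stability of this model by linear matrix inequalities indexed by windows of $M$ consecutive transition matrices. We study \emph{almost sure} stability. It too has a window test, namely that the expected logarithmic growth be negative over every window of some length $M$. The test is exact as $M\to\infty$, but its failure at a given $M$ means nothing unless one knows how large $M$ has to be. We answer this question for invertible modes, rational data, and switching constrained by a finite graph.
\begin{itemize}
\item A window whose length is an explicit tower of exponentials determines the worst-case Lyapunov exponent to within $\epsilon$ (Theorem~\ref{thm:upper}). In particular, the exponent is computable in every dimension, with no irreducibility or mixing hypothesis.
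\item There are scalar systems with $2h+2$ modes that decay almost surely at rate $\log 2$ under every switching sequence, yet fail the test for every window up to a tower of height $h+1$ (Theorem~\ref{thm:lower}).
\item Deciding stability, given that the exponent is at least $\epsilon$ away from zero, is TOWER-complete (Theorem~\ref{thm:complete}). The problem is thus solvable, but not in time bounded by any fixed number of exponentials.
\end{itemize}

Unknown transition probabilities arise, for instance, when a control loop is closed over a wireless channel subject to interference. In such a loop, rare runs of bad luck can make the second moment diverge although almost every trajectory converges. Almost sure stability is the notion that describes the trajectories.

For time-homogeneous chains, Fang et al.~\cite{flf} relate almost sure stability to stability of small moments. Bolzern et al.~\cite{bcd06} show, in continuous time, that an average contractivity test succeeds on some finite window whenever the system is almost surely exponentially stable. Tsitsiklis and Blondel~\cite{tb} show that no algorithm approximates the Lyapunov exponent when singular matrices are allowed, so our invertibility hypothesis cannot be dropped.

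For time-varying statistics, sufficient conditions for almost sure stability are given by Bolzern et al.~\cite{bcd13} under dwell-time constraints and by Cetinkaya et al.~\cite{cih} under bounds on the frequencies of the modes. Gorodetski and Kleptsyn~\cite{gk} prove a law of large numbers for independent, non-identically distributed matrices, assuming that no measure and no finite union of proper subspaces has a deterministic image. Mean square stability is easier. Under arbitrary switching it is a joint spectral radius condition~\cite{zdd}, and that radius can be approximated in elementary time~\cite{bochi}.

A scalar system is a blind Markov decision process with a long-run average reward. From a \emph{prescribed} initial state, the value of such a process cannot be approximated by any algorithm~\cite{mhc}. Stability concerns the maximum over initial states. In the scalar case, computability of this maximum can be deduced from the theorem of Chatterjee et al.~\cite{csz} on eventually periodic strategies, but no bound on the window results.

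Our proofs adapt three earlier ideas: the comparison of vector growth with norm growth of Furstenberg and Kifer~\cite{fk}, the diagonal rescaling of Bochi~\cite{bochi}, and the probabilistic equality test of Freivalds~\cite{fre} as used by Condon and Lipton~\cite{cl}. The versions that we need are proved below.

\subsection*{Notation}
Euclidean norms of vectors and matrices are written $|\cdot|$ and $\norm{\cdot}$, and $t^+=\max(t,0)$. A \emph{word} is a finite sequence of letters. The length of a word $u$ is $|u|$, and $uv$ denotes concatenation. Towers are defined by $\exp_0(t)=t$ and $\exp_{h+1}(t)=2^{\exp_h(t)}$.

\section{Preliminaries}

Let $\mathcal N=\{1,\dots,N\}$ be the set of modes and let $A(i)$, $i\in\mathcal N$, be $n\times n$ matrices. Let $\Pi(s)$, $s\in\mathcal J$, be $J$ stochastic $N\times N$ matrices. Fix a directed graph on $\mathcal J$ in which every vertex has an outgoing edge. Its infinite walks form the set $\Psi$ of switching sequences, and its finite walks are the \emph{admissible} words. The complete graph gives arbitrary switching. For $\psi\in\Psi$ the system is
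\begin{gather*}
x(k+1)=A(\theta(k))x(k),\\
\mathbf P\{\theta(k)=j\mid\theta(k-1)=i\}=\pi_{ij}(\psi(k)),
\end{gather*}
where $\theta$ is a Markov chain. Put $\Phi(k,j)=A(\theta(k-1))\cdots A(\theta(j))$.

Throughout, \emph{every $A(i)$ is invertible and all entries are rational}. We write $\sigma$ for the number of bits describing the system, $\pi_0$ for the least positive transition probability, and
\[
\ell=\max_i\max\{1,\log\norm{A(i)},\log\norm{A(i)^{-1}}\}.
\]

\begin{defn}
The system is \emph{uniformly almost surely exponentially stable} if there is $\mu>0$ such that $\limsup_k k^{-1}\log\norm{\Phi(k,0)}\le-\mu$ almost surely, for every $\psi\in\Psi$ and every initial mode.
\end{defn}

For a word $u$, let $\Phi_u$ be the random matrix $\Phi(|u|,0)$ when the switching sequence begins with $u$. A \emph{$u$-path} is a sequence of modes $\theta(0),\dots,\theta(|u|)$ whose transitions then have positive probability. Let $\Gamma_u(i,j)$ be the set of values of $\Phi_u$ on the $u$-paths from $i$ to $j$. With $\E_i$ denoting expectation given $\theta(0)=i$, and for $0<p\le1$, define
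\[
f(u)=\max_i\E_i\log\norm{\Phi_u},\quad
f_p(u)=\tfrac1p\log\max_i\E_i\norm{\Phi_u}^p.
\]
Both are subadditive under concatenation, by the Markov property, and $-\ell|u|\le f(u)\le f_p(u)\le\ell|u|$. Hence the window averages
\[
\Lambda_M=M^{-1}\max\{f(u):u\text{ admissible},\ |u|=M\}
\]
converge to $\lambda_*=\inf_M\Lambda_M\in[-\ell,\ell]$. The following elementary fact identifies $\lambda_*$ as the worst-case Lyapunov exponent.

\begin{prop}\label{prop:test}
For every $\psi\in\Psi$ and initial mode, $\limsup_k k^{-1}\log\norm{\Phi(k,0)}\le\lambda_*$ almost surely, and equality holds almost surely for some $\psi$ and initial mode. Thus the system is uniformly almost surely exponentially stable if and only if $\Lambda_M<0$ for some $M$.
\end{prop}
\begin{IEEEproof}
The variables $\log\norm{\Phi((q+1)M,qM)}$ are bounded and have conditional means at most $M\Lambda_M$ given the past. The strong law for martingales bounds the upper limit by $\Lambda_M$, for every $M$.

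Suppose that every $\psi$ had a prefix $u$ with $f(u)<\lambda_*|u|$. By compactness, finitely many such prefixes would suffice. Every admissible word would split into these prefixes and a bounded remainder, giving $\lim\Lambda_M<\lambda_*$, which is absurd. So some $\psi$ has $f(u)\ge\lambda_*|u|$ for all its prefixes. One initial mode attains the maximum in $f$ infinitely often. For that mode, Fatou's lemma shows that the upper limit has mean at least $\lambda_*$.
\end{IEEEproof}

We use one consequence of effective quantifier elimination, combined with Cauchy's bound on the roots of an integer polynomial.
\begin{prop}[see Thm.~14.16 of~\cite{bpr}]\label{prop:qe}
There is an absolute constant $c$ with the following property. If a subset of $\mathbb R$ is defined by an existential formula of length $s$, built from polynomial equations and inequalities with integer coefficients, and has a positive minimum, then that minimum is at least $1/\exp_c(s)$.
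\end{prop}

A function is \emph{elementary} if it is bounded by a tower of fixed height. The class TOWER consists of the languages decidable in time $\exp_{e(k)}(1)$ on inputs of length $k$, for some elementary $e$. Completeness refers to reductions computable in elementary time. No TOWER-hard problem can be solved in elementary time~\cite{schmitz}.

\section{Switched Markov jump linear system}

\subsection{A Sufficient Window}

Slow convergence of $\Lambda_M$ is caused by differences between paths that appear only over long windows. The following spaces record these differences.

\begin{defn}
For a word $u$, let $\R_u$ be the array of subspaces
\[
\R_u(i,i')=\operatorname{span}\{g^{-1}g':g\in\Gamma_u(i,j),\ g'\in\Gamma_u(i',j),\ j\in\mathcal N\}.
\]
Given $L\ge1$, cut a word whose length is a multiple of $L$ into \emph{blocks} of length $L$, say $u=H_1\cdots H_k$. The block $H_q$ is \emph{saturated} in $u$ if $\R_{H_q}=\R_{H_q\cdots H_k}$. Let $\tau(u)$ be the total length of the unsaturated blocks.
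\end{defn}

Splitting each path in two gives
\begin{equation}\label{eq:pull}
\R_{uv}(i,i')=\sum_{j,j'}\ \sum_{g\in\Gamma_u(i,j)}\ \sum_{g'\in\Gamma_u(i',j')}g^{-1}\R_v(j,j')g'.
\end{equation}
Thus $\R_{uv}$ depends on $v$ only through $\R_v$. Since $I\in\R_v(j,j)$ for all $j$, we also have the entrywise inclusion
\begin{equation}\label{eq:mono}
\R_u\subseteq\R_{uv}.
\end{equation}

Fix $L$ and $\epsilon\in(0,1)$, and put $K=2\ell(n+2)$. In this subsection a quantity is called \emph{elementary} if it is at most $\exp_c(L+\sigma+1/\epsilon)$ for an absolute constant $c$. By contrast, $O(1)$ denotes a bound that may depend in any way on the system, $L$ and $\epsilon$, but not on the word or interval considered. Theorem~\ref{thm:upper} rests on the following estimate.

\begin{lem}\label{lem:key}
There is an elementary $C$ such that every admissible word $u$ whose length is a multiple of $L$ satisfies
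\[
f(u)\le(\lambda_*+\epsilon)|u|+K\tau(u)+C.
\]
\end{lem}

The proof occupies the next five lemmas. We first obtain the estimate with $O(1)$ in place of $C$, but for a small moment $f_p$ in place of $f$. Lemma~\ref{lem:boot} then makes the constant effective.

\begin{defn}
A \emph{track} is a nonempty set $S$ of modes together with a flag $0=W_i^0\subsetneq\dots\subsetneq W_i^e=\mathbb R^n$ for each $i\in S$, where $e$ and the dimensions do not depend on $i$. For each $a\le e$, the quotients $W_i^a/W_i^{a-1}$, with their Euclidean quotient norms, form a \emph{layer}. A \emph{frame} is a collection of tracks on disjoint sets of modes. Its \emph{length} is its total number of layers.

A frame is \emph{$u$-rigid} if any two $u$-paths that start in the frame and end in the same mode start in the same track and carry their flags to the same flag. Let $\rho(u)\in\{1,\dots,nN\}$ be the largest length of a $u$-rigid frame.
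\end{defn}

Rigidity means that $\R_u(i,i')=0$ for $i,i'$ in different tracks, and $\R_u(i,i')W_{i'}^a\subseteq W_i^a$ for $i,i'$ in the same track. Hence $\rho(u)$ depends only on $\R_u$. The end modes and end flags of a $u$-rigid frame form its \emph{image}, a frame of the same length. A $uv$-rigid frame is $u$-rigid by~\eqref{eq:mono}, and its image under $u$ is $v$-rigid. In particular, $\rho(uv)\le\rho(v)$.

\begin{lem}\label{lem:max}
Consider an $H$-rigid frame of length $\rho(H)$.
\begin{enumerate}
\item[(a)] From every mode, some $H$-path ends in the image frame.
\item[(b)] From any two modes of one track, there are $H$-paths with a common end mode.
\item[(c)] If $W_i^{a-1}\subsetneq Y\subsetneq W_i^a$, then $gY\ne g'Y$ for some $j$ and some $g,g'\in\Gamma_H(i,j)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Each failure yields a longer $H$-rigid frame. If (a) fails at $i$, add the track $\{i\}$ with the flag $0\subset\mathbb R^n$. If (b) fails at $i,i'$, replace their track by the two tracks $\{i\}$ and $\{i'\}$, keeping the flags. If (c) fails, replace the track by $\{i\}$ and insert $Y$ in its flag.
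\end{IEEEproof}

\begin{lem}\label{lem:span}
There is an elementary $\kappa\ge1$ with the following property. Let $z=H_1\cdots H_n$ consist of $n$ blocks, and consider a $z$-rigid frame of length $\rho(H_1)=\dots=\rho(H_n)$. Let $x$ be a unit vector at mode $i$ in a layer of dimension $r$. Then there are $j$ and $g_1,\dots,g_r\in\Gamma_z(i,j)$ such that the vectors $y_b=g_bx/|g_bx|$ form a basis of the image layer at $j$, and every linear map $G$ on that space satisfies
\[
\norm G\le\kappa\max_b|Gy_b|.
\]
\end{lem}
\begin{IEEEproof}
Let $Y_q(j)$ be the span, in the image layer, of the images of $x$ along the $H_1\cdots H_q$-paths ending at $j$. By invertibility, $\max_j\dim Y_q(j)$ is nondecreasing in $q$. By Lemma~\ref{lem:max}(c) it increases strictly until it reaches $r$. So a basis $g_1x,\dots,g_rx$ exists.

For the bound, fix $z$, the mode sets and dimensions of the frame, the layer, and $i$. Represent the initial and final flags by orthogonal matrices $O_{i'}$ and $O'_j$. The flags are carried to one another precisely when $O_j'^{\mathsf T}gO_{i'}$ is block upper triangular for all $i'$ in the frame and all $g\in\Gamma_z(i',j)$. The diagonal blocks are then the maps induced on the layers.

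These matrices, together with $x$, range over a compact algebraic set. On it, the maximum of $\det(g_1x,\dots,g_rx)^2$ over $j,g_1,\dots,g_r$ is continuous, and it is positive by the first paragraph. Its set of values is defined by an existential formula of elementary length. By Proposition~\ref{prop:qe}, its minimum has an elementary reciprocal. Since $|g_bx|\le e^{\ell nL}$, Cramer's rule gives an elementary $\kappa$.
\end{IEEEproof}

Put $\alpha=\pi_0^{2nL}$. In the next lemma, $u$ is an admissible word made of blocks, and a $u$-rigid frame of length $\rho$ is carried along $u$. Some blocks are \emph{marked}, and every marked block $H$ has $\rho(H)=\rho$. An \emph{interval} $X$ is a run of consecutive blocks. Its length is $|X|$, and $\tau_X$ is the total length of its unmarked blocks.

Fix a layer. When the chain starts $X$ in the corresponding track, let $G_X$ be the random map induced on the layer. Both $G_X$ and its inverse have norm at most $e^{\ell|X|}$. Extrema over $i$ refer to the modes of the track at the start of $X$.

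\begin{lem}\label{lem:layer}
There is $p>0$, with $1/p$ elementary and $p\le\alpha/(2\ell L)$, such that in the situation above every interval $X$ satisfies
\[
\tfrac1p\log\max_i\E_i\norm{G_X}^p\le(\lambda_*+7\epsilon)|X|+K\tau_X+O(1).
\]
\end{lem}
\begin{IEEEproof}
For an interval $I$ define
\[
\varphi(I)=\max_i\E_i\log\norm{G_I},\quad
\gamma(I)=\min_{i,\,|x|=1}\E_i\log|G_Ix|.
\]
Then $\gamma$ is superadditive. Since $\norm{G_I}$ is at most the norm of the full product,
\begin{equation}\label{eq:soft}
\gamma(I)\le|I|\Lambda_{|I|}\le(\lambda_*+\epsilon)|I|+O(1).
\end{equation}
Choose
\[
B=\Big\lceil\frac{\log(\ell/\epsilon)}{\alpha}\Big\rceil,\quad
Q=\Big\lceil\frac{7\ell}{\alpha\epsilon}\Big\rceil^2,\quad
\bar a=\Big\lceil\frac{2\ell}{\alpha\epsilon}\Big\rceil.
\]
Let $m_0$ be the least multiple of $L$ that is at least $2(n+B)L$ and at least $\epsilon^{-1}\log\kappa$. Put $m_a=m_0Q^a$ and $p=\min\{\epsilon/(\ell^2m_{\bar a}),\alpha/(2\ell L)\}$. Then $1/p$ is elementary.

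\emph{Step 1: one interval.} Let $I$ consist of consecutive intervals $I_1,\dots,I_Q$ of length $m=m_a$, and put $\beta=\sum_q\gamma(I_q)$. Call $I$ \emph{good} if its first $n$ blocks are marked and at least half of the blocks of $I_1$ are marked. We claim that a good interval satisfies
\begin{equation}\label{eq:fk}
\varphi(I)-\beta\le\alpha^{-1}(\gamma(I)-\beta)+4\epsilon|I|.
\end{equation}

Let $I'$ be $I$ without its first $n$ blocks. Start $I'$ in any mode of the track with any unit vector $y$, and write $\xi(y)=\log|G_{I'}y|$ as the sum of its increments over $I_1\cap I',I_2,\dots,I_Q$. Each increment is at most $\ell m$ in modulus. For $q\ge2$, the increment over $I_q$ has conditional mean at least $\gamma(I_q)$ given the past. The centered increments form a martingale of variance at most $Q\ell^2m^2$. Therefore
\begin{equation}\label{eq:tail}
\E(\beta-\xi(y))^+\le2\ell m+\ell m\sqrt Q\le3\ell m\sqrt Q.
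\end{equation}

Let $(i,x)$ attain $\gamma(I)$, and take $j$ and $y_1,\dots,y_r$ from Lemma~\ref{lem:span}. Over the first $n$ blocks, the logarithm of the length of the vector drops by at most $\ell m$. The states $(j,y_b)$ are reached along distinct paths, each of probability at least $\alpha$. Condition on the path through these blocks and use~\eqref{eq:tail} to get
\begin{align}
\gamma(I)-\beta&\ge-4\ell m\sqrt Q+\alpha\sum_b\E_j(\xi(y_b)-\beta)^+\nonumber\\
&\ge-4\ell m\sqrt Q+\alpha\big(\E_j\log\norm{G_{I'}}-\log\kappa-\beta\big).\label{eq:onemode}
\end{align}

Now start two copies of the chain on $I'$, one at $j$ and one at any mode of the track. Run them independently until they meet at the end of a block, and together afterwards. The interval $I_1\cap I'$ contains at least $B$ marked blocks. By Lemma~\ref{lem:max}(b), the copies fail to meet within it with probability at most $(1-\alpha)^B\le\epsilon/\ell$. Their values of $\log\norm{G_{I'}}$ differ by at most $2\ell m$ if they meet there, and by at most $2\ell|I|$ otherwise. Hence
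\[
\varphi(I)\le\E_j\log\norm{G_{I'}}+3\ell m+2\epsilon|I|.
\]
Together with~\eqref{eq:onemode} this proves~\eqref{eq:fk}, because $7\ell m\sqrt Q/\alpha\le\epsilon|I|$ and $\log\kappa\le\epsilon|I|$. If $I$ is not good, then~\eqref{eq:fk} holds with $2\ell|I|$ added on the right, since $\gamma(I)\ge\beta$.

\emph{Step 2: averaging.} Let $\gamma_a$ and $\varphi_a$ be the sums of $\gamma(I)$ and $\varphi(I)$ over all intervals $I\subseteq X$ of length $m_a$, multiplied by $L/m_a$. Among the intervals of length $m_{a+1}$, at most $n\tau_X/L$ violate the first condition for being good. By double counting, at most $2\tau_X/L$ violate the second. Each interval of length $m_a$, apart from $O(1)$ near the ends of $X$, occurs exactly $Q$ times as some $I_q$. Summing the estimates of Step~1 gives, for $a<\bar a$,
\[
\varphi_{a+1}\le\gamma_a+\alpha^{-1}(\gamma_{a+1}-\gamma_a)+4\epsilon|X|+K\tau_X+O(1).
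\]
Since $|\gamma_a|\le\ell|X|$, some $a<\bar a$ has $\gamma_{a+1}-\gamma_a\le\alpha\epsilon|X|$.

The intervals of length $m_a$ fall into $m_a/L$ families, each of which tiles $X$ up to a bounded remainder. Superadditivity gives $\gamma_a\le\gamma(X)+O(1)$. So by~\eqref{eq:soft},
\[
\varphi_{a+1}\le(\lambda_*+6\epsilon)|X|+K\tau_X+O(1).
\]
Likewise, one of the tilings by intervals of length $m_{a+1}$ has $\sum\varphi(I)\le\varphi_{a+1}$. On each of its intervals, Hoeffding's lemma for a variable with values in $[-\ell|I|,\ell|I|]$ gives
\[
\tfrac1p\log\E_i\norm{G_I}^p\le\varphi(I)+\tfrac12p\ell^2|I|^2\le\varphi(I)+\epsilon|I|.
\]
Adding these bounds, by the Markov property, proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:moment}
With $p$ as in Lemma~\ref{lem:layer}, every admissible $u=H_1\cdots H_k$ satisfies
\[
f_p(u)\le(\lambda_*+8\epsilon)|u|+K\tau(u)+O(1).
\]
\end{lem}
\begin{IEEEproof}
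The number $\rho(H_q\cdots H_k)$ is nondecreasing in $q$. So $u$ splits into at most $nN$ pieces on each of which it has a constant value $\rho$. By subadditivity it suffices to treat one piece. At its start, choose a frame of length $\rho$ that is rigid for the rest of $u$. Mark the blocks that are saturated in $u$. They satisfy $\rho(H_q)=\rho(H_q\cdots H_k)=\rho$, so Lemma~\ref{lem:layer} applies to every layer.

Let $X$ be an initial interval of the piece. By Lemma~\ref{lem:max}(a), the chain is still outside the frame at the end of $X$ with probability at most $\exp(-\alpha(|X|-\tau_X)/L)$. Since $\alpha/L\ge2p\ell$, this event contributes at most
\[
\exp\big(p(-\ell|X|+2\ell\tau_X)\big)\le\exp\big(p(\lambda_*|X|+K\tau_X)\big)
\]
to the $p$th moment of the product over $X$.

Once the chain is in a track, it stays there. In orthonormal bases adapted to the flags, the matrix of each subsequent block is block upper triangular. Expand their product. There are polynomially many terms in $k$. Each is a product of at most $n$ layer maps over consecutive intervals, separated by off-diagonal entries of single blocks, which have norm at most $e^{\ell L}$.

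Sum over these terms and over the block in which the chain enters the frame, including the case that it never does. Use $\norm{G+G'}^p\le\norm G^p+\norm{G'}^p$, the Markov property, and Lemma~\ref{lem:layer}. This gives the claimed bound with $7\epsilon$ in place of $8\epsilon$ and an additional term $O(1)\log(k+1)$. That term is at most $\epsilon|u|+O(1)$.
\end{IEEEproof}

The constant above is not effective, because of~\eqref{eq:soft}. The next lemma turns any finite bound on moments into an explicit one. The last paragraph of its proof follows Bochi~\cite{bochi}.

\begin{lem}\label{lem:boot}
Let $0<p\le1$, $\delta>0$ and $Z_0\ge1$. Let each letter of a possibly infinite alphabet carry a finite list of real $d\times d$ matrices. For a word $v$, let $Z(v)=\sum_{G\in v}\norm G^p$, where $G\in v$ runs over the ordered products with one factor from the list of each letter. Suppose that $Z\le Z_0$ on letters and that $\sup_vZ(v)<\infty$. Then for all $v$,
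\[
Z(v)\le Z_0^{kd}e^{\delta|v|},\quad\text{where } k=\lceil\delta^{-1}\log(2d^49^{d/p})\rceil.
\]
\end{lem}
\begin{IEEEproof}
Let $\nu_v(x)=\sum_{G\in v}|Gx|^p$ and $\nu=\sup_v\nu_v$, the empty word included. These functions are subadditive and homogeneous of degree $p$, and $\nu$ is bounded above and below by positive multiples of $|x|^p$.

Take a maximal subset $\mathcal X$ of $\{\nu=1\}$ whose points have mutual $\nu$-distance greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in $\{\nu\le9/8\}$. Comparing volumes gives $|\mathcal X|\le9^{d/p}$. For $x\in\mathcal X$ choose $v(x)$ with $\nu_{v(x)}(x)\ge3/4$. Then $\nu\le2\sum_{x\in\mathcal X}\nu_{v(x)}$. With $C_0=2\cdot9^{d/p}$, every word $v$ therefore satisfies
\[
\sum_{G\in v}\nu(Gy)\le2\sum_{x\in\mathcal X}\nu_{v\,v(x)}(y)\le C_0\nu(y).
\]

Let $T$ maximize $|\det T|$ among the matrices with columns in $\{\nu\le1\}$. By Cramer's rule, $|(T^{-1}y)_i|^p\le\nu(y)$. Hence $\sum_{G\in v}\norm{T^{-1}GT}^p\le d^2C_0$ for all $v$. By the singular value decomposition and an orthogonal change of coordinates, the same bound holds with $T$ replaced by a diagonal matrix with entries $D_1\ge\dots\ge D_d>0$. For $|v|=k$ and all $i,j$ we thus have
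\[
\sum_{G\in v}|G_{ij}D_j/D_i|^p\le d^2C_0,\qquad\sum_{G\in v}|G_{ij}|^p\le Z_0^k.
\]

Define a diagonal matrix $\Delta$ by $\Delta_d=1$ and $\Delta_i/\Delta_{i+1}=\min\{D_i/D_{i+1},Z_0^{k/p}\}$. For all $i,j$, either $\Delta_j/\Delta_i\le D_j/D_i$ or $\Delta_j/\Delta_i\le Z_0^{-k/p}$. So for $|v|=k$,
\[
\sum_{G\in v}\norm{\Delta^{-1}G\Delta}^p\le d^4C_0\le e^{\delta k}.
\]
Cut an arbitrary word into pieces of length $k$ and a shorter remainder. The remainder costs a factor $Z_0^k$, and undoing the conjugation costs $Z_0^{k(d-1)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Form a graph whose vertices are the admissible words of length $L$. It has an edge $(H,z,H')$ from $H$ to $H'$ whenever $z$ is a possibly empty sequence of blocks, $HzH'$ is admissible, and $\R_H=\R_{HzH'}$. The edge spells the word $Hz$.

A walk in this graph spells an admissible word $w$. Append its final vertex to $w$. By~\eqref{eq:pull} and backward induction, every vertex block of the walk is saturated in the resulting word. By~\eqref{eq:mono}, those lying in $w$ are also saturated in $w$. Thus $\tau(w)\le\sum|z|$, the sum being over the edges of the walk.

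Let $\mathbb R^d$, with $d\le nNJ^L$, be a direct sum of copies of $\mathbb R^n$ indexed by pairs of a vertex and a mode. Give the edge $(H,z,H')$ one matrix for each $Hz$-path. If the path goes from $i$ to $j$ with probability $P$ and product $g$, this matrix maps the copy $(H,i)$ to the copy $(H',j)$ by
\[
P^{1/p}\exp\big(-(\lambda_*+8\epsilon)|Hz|-K|z|\big)\,g,
\]
and vanishes on the other copies. A sequence of edges that is not a walk has $Z=0$. A walk $v$ that spells $w$ has
\[
Z(v)=\sum_i\E_i\norm{\Phi_w}^p\exp\Big(-p\Big((\lambda_*+8\epsilon)|w|+K\sum|z|\Big)\Big).
\]
By Lemma~\ref{lem:moment}, $\sup_vZ(v)<\infty$. On single edges $Z\le Ne^{2\ell L}$, because $\lambda_*\ge-\ell$ and $K\ge2\ell$. Lemma~\ref{lem:boot} with $\delta=p\epsilon$ now gives an elementary $C'$ such that
\[
f(w)\le f_p(w)\le(\lambda_*+9\epsilon)|w|+K\sum|z|+C'.
\]

Finally, consider the given word $u$. Its last block is saturated. By~\eqref{eq:mono}, any two consecutive saturated blocks, with the unsaturated blocks between them, form an edge. So $u=z_0wH$, where $z_0$ consists of unsaturated blocks, $w$ is spelled by a walk, $H$ is one block, and $|z_0|+\sum|z|=\tau(u)$. Moreover $f(z_0)\le(\lambda_*+K)|z_0|$ and $f(H)\le\lambda_*L+2\ell L$. Add the three bounds and replace $\epsilon$ by $\epsilon/9$.
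\end{IEEEproof}

It remains to choose a block length for which few blocks are unsaturated.

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ with the following property. Suppose that the modes are invertible, the data are rational, and $\Psi$ is given by a finite graph. Let $\epsilon\in(0,1)$ and $h=\lceil cn^3N^2\ell/\epsilon\rceil$. Then
\[
\lambda_*\le\Lambda_M\le\lambda_*+\epsilon\quad\text{for all }M\ge\exp_h(\sigma+1/\epsilon).
\]
If all $\Pi(s)$ have the same zero pattern, one may take $h=c$.
\end{thm}
\begin{IEEEproof}
Let $C(L)\ge1$ be the constant of Lemma~\ref{lem:key}. Put
\[
L_0=1,\quad L_{r+1}=L_r\lceil C(L_r)/\epsilon\rceil,\quad R=\lceil Kn^2N^2/\epsilon\rceil.
\]
Let $u$ be admissible, of length $M\ge4\ell L_R/\epsilon$. For a position $t$ in $u$, let $d_r(t)$ be the total dimension of $\R_v$, where $v$ consists of the $L_r$ letters starting at $t$, truncated at the end of $u$. By~\eqref{eq:mono}, $d_r(t)$ is nondecreasing in $r$, and it is at most $n^2N^2$. Hence, for some $r<R$, the set
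\[
\mathcal B=\{t:d_r(t)<d_{r+1}(t)\}
\]
has at most $\epsilon M/K$ elements.

Choose a residue class modulo $L_r$ that contains at most $|\mathcal B|/L_r$ of them. Starting at its first position, cut $u$ into pieces of length $L_{r+1}$, leaving at most $2L_R$ letters at the two ends. Cut each piece into blocks of length $L_r$. By~\eqref{eq:mono}, a block whose first position is not in $\mathcal B$ is saturated in its piece. So the unsaturated blocks have total length at most $|\mathcal B|$. Apply Lemma~\ref{lem:key} to each piece:
\begin{align*}
f(u)&\le(\lambda_*+\epsilon)M+K|\mathcal B|+C(L_r)M/L_{r+1}+4\ell L_R\\
&\le(\lambda_*+4\epsilon)M.
\end{align*}
Each step from $L_r$ to $L_{r+1}$ adds a bounded number of exponentials. Replacing $\epsilon$ by $\epsilon/4$ proves the first claim.

If the zero patterns agree, then $\R_u$ depends only on $|u|$, and by~\eqref{eq:pull} it is obtained by iterating one map. By~\eqref{eq:mono} it is constant for $|u|\ge n^2N^2$. With $L=n^2N^2$ every block is saturated, and one application of Lemma~\ref{lem:key} suffices.
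\end{IEEEproof}

\begin{rem}
At the window of Theorem~\ref{thm:upper}, either $\Lambda_M<0$ and the system is stable, or some switching sequence and initial mode have almost sure upper growth rate at least $-\epsilon$. The case of a common zero pattern includes all time-homogeneous chains and all systems with positive transition probabilities.
\end{rem}

\begin{rem}
The mean $\E_i\log\norm{\Phi(M,0)}$ is affine in each transition matrix separately. So if the transition matrix varies arbitrarily in a polytope, as in~\cite{zdd}, then $\Lambda_M$ is attained at vertices. Theorem~\ref{thm:upper} therefore also covers polytopes with rational vertices.
\end{rem}

\subsection{A Necessary Window}

We now show that the succession of scales in the preceding proof can really occur. The mechanism is a hierarchy of repairs. Each repair risks a defect that only a higher repair can remove, and this risk is exponentially small in the time since the previous repair of the same kind.

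\begin{defn}\label{def:clock}
For $h\ge1$, the scalar system $\Sigma_h$ has \emph{expanding} modes $\mg,\mt_1,\dots,\mt_h$ with $A=2$, and \emph{contracting} modes $\mb_1,\dots,\mb_{h+1}$ with $A=1/2$. The mode $\mg$ has level $0$, and $\mt_j$ and $\mb_j$ have level $j$. Switching among the letters $0,\dots,h$ is arbitrary. The transitions are as follows.
\begin{itemize}
\item Under the letter $0$, the mode $\mg$ moves to $\mb_1$ with probability $2^{-10}$ and otherwise stays.
\item Under a letter $j\ge1$, the mode $\mt_j$ moves to $\mb_{j+1}$, and every other mode of level at most $j$ moves to $\mt_j$.
\item Under any letter $j$ and for $k>j$, the mode $\mb_k$ stays, while $\mt_k$ moves to $\mg$ with probability $1/2$ and otherwise stays.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:lower}
The system $\Sigma_h$ has $\lambda_*=-\log2$. However, there is a word $w$ of length at least $\exp_{h+1}(1)$ along which the chain started at $\mg$ is, at each time, in an expanding mode with probability at least $7/8$. Consequently,
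\[
\Lambda_M\ge\tfrac34\log2\quad\text{for all }M\le\exp_{h+1}(1).
\]
\end{thm}
\begin{IEEEproof}
Let $Y_j(M)$ be the largest expected number of expanding modes among $\theta(0),\dots,\theta(M-1)$, over all initial modes and all words in the letters $0,\dots,j$. We prove $Y_j(M)=o(M)$ by induction on $j$. For $j=h$ this gives $\lambda_*=-\log2$. For $j=0$, the chain is absorbed in a contracting mode after a bounded expected time.

Let $j\ge1$ and $\eta>0$. Choose $k_0\ge1/\eta$ with $Y_{j-1}(k)\le\eta k$ for $k\ge k_0$. Cut a word of length $M$ before each occurrence of $j$. The first and last pieces contribute at most $\eta M$ plus a constant. Any other piece is the letter $j$ followed by lower letters. If there are at least $k_0$ of these, the piece contributes at most $2\eta$ times its length. Call the remaining pieces short.

For $k>j$, the mode $\mb_k$ is absorbing, while $\mt_k$ is never entered and is left after two steps on average. Suppose that a short piece begins at level at most $j$. Its first letter sends the chain to $\mb_{j+1}$ or to $\mt_j$. In the second case, with probability at least $2^{-k_0}$, the chain stays in $\mt_j$ until the next letter $j$ sends it to $\mb_{j+1}$. The chain enters $\mb_{j+1}$ at most once, and this entry is counted for at most two pieces. So the expected number of short pieces begun at level at most $j$ is at most $2^{k_0+1}$. Short pieces thus contribute a bounded amount, and $\limsup_M Y_j(M)/M\le3\eta$.

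For the second claim, let $w_1$ be the letter $1$ followed by $19$ zeros. With $T_j=|w_j|$ and $k_j=2^{\lfloor T_j/2\rfloor}$, let $w_{j+1}$ be the letter $j+1$ followed by $k_j$ copies of $w_j$, for $j<h$. Let $w$ consist of $k_h$ copies of $w_h$. Since $T_1=20$ and $k_jT_j\ge2^{T_j/2}$, induction gives $T_j\ge4\exp_j(1)$ and $|w|\ge\exp_{h+1}(1)$.

Fix a time along $w$. If the chain is in $\mb_1$, it entered since the last nonzero letter. This has probability at most $19\cdot2^{-10}$. If it is in $\mb_{j+1}$, it entered from $\mt_j$ at one of the at most $k_j$ letters $j$ read since the last higher letter, or since the start. At the first of these letters, $\mt_j$ is unoccupied. At each later one, the chain can be in $\mt_j$ only by having stayed there for $T_j-1$ steps. So the probability of a contracting mode is at most
\[
19\cdot2^{-10}+\sum_{j\ge1}k_j2^{1-T_j}\le19\cdot2^{-10}+2^{-8}<\tfrac18.
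\]
Each step therefore has expected logarithmic gain at least $\frac34\log2$.
\end{IEEEproof}

\begin{rem}
The failure of the test reflects a real transient. By Markov's inequality, the state grows along $w$ by a factor of at least $2^{|w|/2}$ with probability at least $1/2$.
\end{rem}

\subsection{Complexity}

Theorem~\ref{thm:lower} concerns one particular test. To rule out all others, we combine $\Sigma_h$ with a probabilistic automaton. Such an automaton has a finite set of states, an initial distribution, a stochastic matrix for each letter, and an accepting state. The next lemma is in substance due to Condon and Lipton~\cite{cl}. We include a proof because we need the length of the accepted word.

\begin{lem}\label{lem:pfa}
From a deterministic two-counter machine, started with empty counters, one can construct in polynomial time a probabilistic automaton with rational entries and the following properties. If the machine does not halt, every word is accepted with probability at most $1/8$. If it halts in $t$ steps, some word of length $2^{O(t^2)}$ is accepted with probability at least $7/8$.
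\end{lem}
\begin{IEEEproof}
First replace the machine by a control graph with three integer counters, initially zero. Each edge adds $\pm1$ to a counter or asserts that a counter is zero. A path is \emph{valid} if its assertions are true.

A branch that requires a positive counter and decrements it is simulated as follows. Decrement the counter. Transfer any number of units from it to the third counter, and assert that it is zero. Transfer any number of units back, and assert that the third counter is zero. This can be done validly exactly when the counter was positive, and its only net effect is the decrement. At a halting instruction, allow arbitrary decrements and then assert that all three counters are zero. A valid path from the initial to the final vertex exists if and only if the machine halts, and it then has length $O(t^2)$.

The letters of the automaton are the edges and a symbol $\#$. Its states are \emph{accept} and \emph{reject}, both absorbing, \emph{idle}, and \emph{tokens}. A token is a vertex of the control graph, either alone (a plain token) or with a sign for each counter (a signed token). A fresh token is at the initial vertex. It is plain with probability $15/16$, and otherwise has independent uniform signs. The automaton starts with a fresh token.

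Put $q=256$. On reading an edge, an idle automaton stays idle, and a token not at the source of the edge becomes idle. A token at the source moves to the target if it survives, and otherwise becomes idle. If the edge adds $\delta=\pm1$ to a counter, a plain token survives with probability $q^{-1}$. A signed token survives with probability $q^{-1+s\delta}$, where $s$ is its sign for that counter. At an assertion every token survives, and the sign for that counter is redrawn. On reading $\#$, a token at the final vertex accepts if plain and rejects if signed. Every other undecided state is replaced by a fresh token.

Consider one round, from a fresh token to the next $\#$. No decision is possible unless the letters form a path from the initial to the final vertex. If this path has $m$ counter updates, the probabilities of accepting and rejecting in the round are
\[
\tfrac{15}{16}q^{-m}\quad\text{and}\quad\tfrac1{16}q^{-m}\prod\tfrac12(q^D+q^{-D}).
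\]
The product has one factor for each assertion, and $D$ is the net change of the counter since its previous assertion or since the start. The product equals $1$ for a valid path and is at least $q/2$ otherwise.

If there is no valid path, then in each round acceptance is at most $15/128$ times as likely as rejection. The total acceptance probability is then below $1/8$. If there is a valid path, then $3q^m$ rounds of it are accepted with probability at least $\frac{15}{16}(1-e^{-3})>\frac78$.
\end{IEEEproof}

\begin{thm}\label{thm:complete}
The following problem is TOWER-complete. The input is a switched Markov jump linear system, with invertible modes, rational data and $\Psi$ given by a finite graph, together with a rational $\epsilon\in(0,1)$. Under the promise that $|\lambda_*|\ge\epsilon$, decide whether the system is uniformly almost surely exponentially stable. Hardness holds already for $n=1$, $A(i)\in\{2,1/2\}$, arbitrary switching, and $\epsilon=1/3$.
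\end{thm}
\begin{IEEEproof}
Take $M$ from Theorem~\ref{thm:upper} for the accuracy $\epsilon/2$. It is a tower whose height is elementary in the input length. Enumerating words and paths computes $\Lambda_M$ to within $\epsilon/4$ in time elementary in $M$. This determines the sign of $\lambda_*$, and so decides stability by Proposition~\ref{prop:test}.

For hardness, take a language in TOWER and an input. Two-counter machines simulate Turing machines at the cost of a fixed number of exponentials~\cite{minsky}. So in elementary time we can produce a machine and a number $h_0$, in unary, such that the machine halts within $\exp_{h_0}(1)$ steps if the input is in the language and never halts otherwise. Apply Lemma~\ref{lem:pfa}. Let $h$ exceed $h_0$ by a constant, large enough that the word $w$ of Theorem~\ref{thm:lower} is at least $48$ times as long as the length bound in that lemma plus two.

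The modes of the new system are those of $\Sigma_h$ and the states of the automaton, the latter with $A=1/2$. Its letters are those of both components and two more, \emph{in} and \emph{out}. A letter of one component acts on that component as before, and sends all modes of the other component to $\mb_{h+1}$. The letter \emph{in} sends every mode to the initial distribution of the automaton. The letter \emph{out} sends the accepting state to $\mg$ and every other mode to $\mb_{h+1}$. Only \emph{in} moves the chain out of $\mb_{h+1}$.

Suppose that the machine does not halt, and consider any word of length $M$. After a letter \emph{in}, and until the next one, expanding modes can be reached only through the accepting state. So at every time after the first \emph{in}, the mode is expanding with probability at most $1/8$. Before the first \emph{in}, expanding modes occur only along a single run of letters of $\Sigma_h$, which is determined by the word and the initial mode. By Theorem~\ref{thm:lower}, their expected number is $o(M)$. Hence $\lambda_*\le-\frac34\log2$.

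Suppose that the machine halts. Repeat periodically the letter \emph{in}, the accepted word, the letter \emph{out}, and $w$. The expected fraction of expanding steps is at least $\frac78\cdot\frac78\cdot\frac{48}{49}=\frac34$. Hence $\lambda_*\ge\frac12\log2$.

In both cases $|\lambda_*|>1/3$, and the system is stable exactly when the input is not in the language. Since TOWER is closed under complement, hardness follows.
\end{IEEEproof}

\section{Examples}

\begin{example}
Let $n=1$, $A(1)=1/4$ and $A(2)=2$. Let both rows of $\Pi(1)$ be $(1/2,1/2)$ and both rows of $\Pi(2)$ be $(3/4,1/4)$, with arbitrary switching. Under $\psi\equiv1$ the second moment grows by the factor $65/32$ per step, so the mean square conditions of~\cite{ls} fail for every window. On the other hand, $M\Lambda_M=\frac12(3-M)\log2$. The window $M=4$ certifies almost sure stability, and $\lambda_*=-\frac12\log2$.
\end{example}

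\begin{example}
The system $\Sigma_2$ has six modes and three transition matrices. In the table, $\mg/\mt_j$ means an equal chance of $\mg$ and $\mt_j$, and $\mg^*$ means $\mb_1$ with probability $2^{-10}$ and $\mg$ otherwise.
\[
\begin{array}{c|cccccc}
\text{mode}&\mg&\mt_1&\mt_2&\mb_1&\mb_2&\mb_3\\\hline
A&2&2&2&1/2&1/2&1/2\\
\Pi(0)&\mg^*&\mg/\mt_1&\mg/\mt_2&\mb_1&\mb_2&\mb_3\\
\Pi(1)&\mt_1&\mb_2&\mg/\mt_2&\mt_1&\mb_2&\mb_3\\
\Pi(2)&\mt_2&\mt_2&\mb_3&\mt_2&\mt_2&\mb_3
\end{array}
\]
Under every switching sequence, the state decays almost surely at rate $\log2$. In the proof of Theorem~\ref{thm:lower}, however, $T_2=20481$ and $|w|=20481\cdot2^{10240}$. Thus $\Lambda_M>0$ for every $M\le10^{3000}$.
\end{example}

\section{Conclusion}

For switched Markov jump linear systems with invertible modes, rational data and switching given by a finite graph, the worst-case almost sure growth rate is computable from a window of explicit length. A tower of exponentials is both sufficient and, in general, necessary, and deciding stability with a margin is TOWER-complete. A tower of unbounded height is needed only when switching changes which transitions are possible.

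Two questions are not settled here. The height of our upper bound is polynomial in $n$, $N$ and $\ell/\epsilon$, whereas that of our lower bound is linear in $N$, and we do not know whether the height must depend on $\epsilon$. The results also do not decide the sign of $\lambda_*$ when no margin is given.

\end{document}
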